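# The Best Possible Step of a Black-Box Subspace Corrector with One Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarre and Wechs proposed to compute $j$ search directions from one factorization of the interior-point Newton matrix, and to optimize the step over their span. We determine, up to constants, how good this step can be. Arithmetic is exact, the constraint matrix is a black box, and computations between back solves are not counted.

Consider a linear program with $m$ equations and $n$ variables, started on the central path. For $j$ up to a constant fraction of $\min\{m,n-m\}$, the best worst-case ratio of the new duality gap to the old one is $(1+\Theta(j/\sqrt n))^{-2}$. The upper bound is attained by a deterministic rule. The lower bound holds for all randomized rules, even if they may also multiply by the constraint matrix. Hence one factorization reduces the gap to a fraction $\varepsilon$ with $\Theta(\min\{m,\,n-m,\,1+\sqrt n\,(\varepsilon^{-1/2}-1)\})$ back solves.

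We also prove a lower bound for back solves made in parallel. For infeasible iterates we prove a rate $O(1/j^2)$, given a bound on an optimal solution.

**AMS subject classification:** 90C05, 90C51, 90C60.

**Key words.** Linear program, interior-point method, corrector, subspace search, randomized lower bound.

## 1. Introduction

A back solve usually costs much less than a factorization. The correctors of Mehrotra [15] and Gondzio [6] therefore use each factorization several times. Jarre and Wechs [8] collect $j$ such directions and combine them by a small linear program; see also [16]. The value $t\in[0,1]$ of this subprogram is the fraction of the gap and of the infeasibility that the step removes. They note that $j=n+1$ gives $t=1$, and they compare this with the finite termination of GMRES. Their aim is a value of $t$ near 1 for $j\ll n$, but they give no rate of convergence in $j$.

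We find the optimal rate. For a point on the central path, and rules that see the constraint matrix only as a black box (Section 2.2), the best worst-case value is

$$1-t=\Bigl(1+\Theta\bigl(j/\sqrt n\bigr)\Bigr)^{-2}.$$

This holds until $j$ is of the order of $\min\{m,n-m\}$, where finite termination takes over. So the step grows linearly up to $j\approx\sqrt n$, and after that the remaining gap decays like $n/j^2$. Neither bound contains a logarithmic factor, and randomization does not change the rate.

Power series directions of high order are known to bring the guaranteed step in a wide neighborhood up to order $1/\sqrt n$ [7]. Karmarkar's partial updating [11] spends $O(n)$ rank-one updates on a constant reduction of the gap. Jiang, Kyng and Zöcklein [9] obtain such a reduction from one explicit matrix inverse followed by a coordinate method. Like them, we rely on the classical $\ell_1$ bound for the scaled target point. A direct reduction to the matrix game algorithm of [10] leads to about $(n/\varepsilon)^{2/3}$ back solves for $1-t=\varepsilon$. We need $O(\sqrt{n/\varepsilon})$.

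The lower bounds in [5, 21] concern particular search directions or neighborhoods. Lower bounds for arbitrary randomized methods are known for linear equations [1, 4, 19] and for matrix games [22]. We need a hard system whose dimension is only a constant times the number of products. Bounds in that regime, with logarithmic losses, are given in [1, 22], and these are the closest predecessors of Section 4. We give a martingale argument for random unitary matrices that loses no logarithm and also counts parallel rounds.

### 1.1 Notation

For $x\in\mathbb R^n$ we put $X=\operatorname{diag}(x)$. The vector of ones is $e$, and $e_i$ is the $i$-th unit vector. Inequalities between vectors are meant componentwise. The Euclidean norm and its operator norm are written $\|\cdot\|$. The orthogonal projection onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$, and $M^*$ is the conjugate transpose of $M$. The letters $C,C_0,C_1,\dots$ and $c_0,c_1,\dots$ denote positive absolute constants.

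### 1.2 Problem formulation

Let $A$ be a real $m\times n$ matrix of rank $m$, with $1\le m<n$. We study the pair

$$\min\{\,c^Tx \mid Ax=b,\ x\ge0\,\},\qquad \max\{\,b^Ty\mid A^Ty+s=c,\ s\ge0\,\}. \tag{1}$$

An iterate $(x,y,s)$ with $x,s>0$ is fixed throughout. Once $AXS^{-1}A^T$ is factored, the system

$$A\Delta x=p,\qquad A^T\Delta y+\Delta s=q,\qquad S\Delta x+X\Delta s=r \tag{2}$$

costs one *back solve* for each right-hand side. A *direction* is a solution of (2) with $p=b-Ax$ and $q=c-A^Ty-s$. It is determined by the *residual* $r$, which we are free to choose.

## 2. The Subspace Step

### 2.1 The linear subprogram

Let $(\Delta x(\rho),\Delta y(\rho),\Delta s(\rho))$ be the combination of the available directions with coefficients $\rho$. Put $\bar\mu=\max\{c^Tx-b^Ty,\ x^Ts\}$. Program (28) of [8] maximizes $t\in[0,1]$ subject to

$$\begin{gathered}x+\Delta x(\rho)\ge0,\qquad s+\Delta s(\rho)\ge0,\qquad e^T\rho=t,\\ c^T(x+\Delta x(\rho))-b^T(y+\Delta y(\rho))\le(1-t)\bar\mu .\end{gathered} \tag{3}$$

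At a feasible iterate, $r=0$ gives the zero direction, which we include at no cost. The condition $e^T\rho=t$ is then no restriction. In this case $1-t$ is the smallest ratio of new to old duality gap over the span of the directions.

### 2.2 The rules that are compared

A rule that reads $A$ and may compute without limit can solve (1) by itself. The number of back solves is therefore meaningful only if access to $A$ is restricted.

An *operation* is a back solve (2) with any right-hand side, or a product of $A$ or $A^T$ with a vector. A *procedure* is given $m,n,b,c,x,y,s$ and the matrix $AXS^{-1}A^T$. It learns more about $A$ only through operations. It may use random choices and any measurable computation in exact real arithmetic. Finally it names a point $(x^+,y^+,s^+)$, which need not come from a subspace search. The procedure works in $R$ *rounds* if its operations form $R$ groups, each chosen before any answer in that group is seen.

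The correctors in [6, 8, 15] are procedures in this sense. So are methods that keep the factorization as a preconditioner for later Newton systems.

### 2.3 Statement of the results

**Theorem 1**
*Let the iterate be feasible, with $x_is_i\ge\gamma\,x^Ts/n$ for all $i$, where $0<\gamma\le1$. For every $j\ge1$, a deterministic procedure using at most $j$ back solves produces directions for which the value of (3) satisfies*

$$1-t\le\Bigl(1+\frac{j}{600}\sqrt{\frac\gamma n}\Bigr)^{-2}.$$

*If $j>\min\{m,n-m\}$, it achieves $t=1$.*

**Theorem 2**
*Let the iterate be arbitrary, with $x,s>0$. Suppose that a number $\omega>0$ is known such that (1) has an optimal pair with $s^Tx^{\rm opt}+x^Ts^{\rm opt}\le\omega$. For every integer $K\ge1$, a deterministic procedure using at most $36K+4$ back solves achieves*

$$1-t\le\frac{4\omega}{K^2\min_i x_is_i}.$$

**Theorem 3**
*Let $1\le R\le j\le c_0\min\{m,n-m\}$. There is a random program (1) of size $m\times n$, for which $(x,y,s)=(e,0,e)$ is on the central path, with the following property. Start any procedure at this point, with at most $j$ operations in at most $R$ rounds. With probability at least $9/10$, its output is infeasible or satisfies*

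$$\frac{(x^+)^Ts^+}{x^Ts}\ \ge\ \Bigl(1+C\sqrt{\frac{Rj}{n}}\Bigr)^{-2}.$$

Every procedure with $j$ operations works in $j$ rounds. Theorem 1 with $\gamma=1$ and Theorem 3 with $R=j$ therefore give the following.

**Corollary 1**
*Let $0<\varepsilon<1$. Consider procedures that start at any point on the central path of any program of size $m\times n$, and return a feasible point with gap at most $\varepsilon\,x^Ts$. The least number $j\ge1$ of operations for which such a procedure exists is*

$$\Theta\Bigl(\min\bigl\{m,\ n-m,\ 1+\sqrt n\,(\varepsilon^{-1/2}-1)\bigr\}\Bigr).$$

*This holds both for deterministic procedures and for randomized ones that succeed with probability at least $1/2$.*

## 3. Choosing the Residuals

### 3.1 Scaling

Put $D=X^{1/2}S^{-1/2}$ and $v=(XS)^{1/2}e$. We represent a point $(x^+,s^+)$ by

$$z=(\xi,\sigma)=(D^{-1}x^+,\ Ds^+)\in\mathbb R^{2n}.$$

The iterate becomes $(v,v)$. Let $\mathcal N$ be the null space of $AD$, let $\mathcal R=\mathcal N^\perp$, and let $\mathcal L=\mathcal N\times\mathcal R$. The points that satisfy the equations of (1) form an affine space $z^0+\mathcal L$. Any direction provides a point $z^0$. Conversely, the step to any known point of $z^0+\mathcal L$ is itself a direction, with residual $S\Delta x+X\Delta s$.

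For $p=q=0$ and $r=(XS)^{1/2}\hat r$, system (2) gives

$$D^{-1}\Delta x=\Pi_{\mathcal N}\hat r,\qquad D\Delta s=\Pi_{\mathcal R}\hat r. \tag{4}$$

Hence a product with $\Pi:=\Pi_{\mathcal L^\perp}$ costs two back solves. We call $\Pi(z-z^0)$ the *defect* of $z$.

### 3.2 Making the defect small in every component

For $h>0$ define

$$\phi(\tau)=\begin{cases}\tau^2/(2h)&\text{if }|\tau|\le2h,\\ 2|\tau|-2h&\text{otherwise,}\end{cases}\qquad \delta(\alpha,\beta)=\phi(\alpha)-\phi(\beta)-\phi'(\beta)(\alpha-\beta).$$

The number $\delta(\alpha,\beta)$ is the integral of $\phi''(\tau)|\alpha-\tau|$ over the interval between $\alpha$ and $\beta$. Thus $\delta\ge0$, and

$$\delta(\alpha,\beta)\ge\frac{\min\{(\alpha-\beta)^2,h^2\}}{2h}\qquad\text{if }|\beta|\le h, \tag{5}$$

$$\delta(\alpha,\beta)\ge h/8\qquad\text{if }|\alpha|\le h/2\text{ and }|\beta|>h. \tag{6}$$

For a center $o\in\mathbb R^{2n}$ and an index set $J$, put

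$$\delta_J(z',z)=\sum_{i\notin J}\delta(z_i'-o_i,\ z_i-o_i).$$

**Algorithm 1**

INPUT: *A compact convex set $\mathcal C\subset\mathbb R^{2n}$, vectors $z^0,o,g$, a number $h>0$ and an integer $K\ge1$.*

START: *Set $z=o$, $w=0$, $J=\emptyset$ and $\mathcal Y=\operatorname{span}\{\Pi g\}$.*

1) *Replace $z$ by a minimizer of $\delta_J(\cdot,z)$ over $\mathcal C\cap(z^0+\mathcal Y^\perp)$.*

2) *If $|z_i-o_i|>h$ for some $i\notin J$, add one such $i$ to $J$, add $\Pi e_i$ to $\mathcal Y$, and go to 1).*

3) *Compute $f=\Pi(z-z^0)$ and add it to $\mathcal Y$. If $\|f\|>h$, reject $z$ and go to 1).*

4) *Accept $z$ and replace $w$ by $w+f$. If $K$ points have been accepted, return their mean $\bar z$ and $\tilde z=\bar z-w/K$.*

5) *For every $i$ for which $|w_i|>h$ holds for the first time, add $\Pi e_i$ to $\mathcal Y$. Go to 1).*

**Comments**

Step 1) is a Bregman projection [2] onto the equations found so far. As in Craig's method [3], it makes the defects mutually orthogonal. Step 2) spends one product on each large component of $z$, and later defects vanish in that component. Step 5) does the same for large components of the accumulated defect. This resembles the freezing of coordinates in discrepancy algorithms [13].

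**Lemma 1**
*Suppose that some $z^\star\in\mathcal C\cap(z^0+\mathcal L)$ satisfies $\sum_i\phi(z^\star_i-o_i)\le Kh$. Then Algorithm 1 stops after at most $18K+1$ products with $\Pi$, and*

$$\bar z\in\mathcal C,\qquad \tilde z\in z^0+\mathcal L,\qquad g^T\tilde z=g^T\bar z,\qquad \|\tilde z-\bar z\|_\infty\le 2h/K .$$

**Proof:**

1. **Orthogonality.** We always have $\mathcal Y\subset\mathcal L^\perp$, so $z^\star$ is feasible in Step 1). Consider Step 3), before $f$ is added to $\mathcal Y$. Every $a\in\mathcal Y$ satisfies $a^Tf=a^T(z-z^0)=0$. Hence $f$ is orthogonal to $g$ and to all earlier defects. Moreover $f_i=0$ if $\Pi e_i$ has been added to $\mathcal Y$.

2. **A potential.** Let $\Psi=\delta_J(z^\star,z)\ge0$. Initially $\Psi\le Kh$. If Step 1) moves $z$ to $z'$, the optimality condition for $z'$ gives

$$\delta_J(z^\star,z')\le\delta_J(z^\star,z)-\delta_J(z',z). \tag{7}$$

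Enlarging $J$ does not increase $\Psi$ either.

3. **Products in Step 2) and rejections.** At most $8K$ indices satisfy $|z^\star_i-o_i|>h/2$, because each contributes at least $h/8$ to the initial potential. When any other index enters $J$, the potential falls by at least $h/8$, by (6).

Suppose that $z$ is rejected, and let $z'$ be the next point. Since $f^T(z'-z^0)=0$, we have $\|f\|^2=f^T(z-z')$. The vector $f$ vanishes on $J$, so

$$\sum_{i\notin J}(z_i-z_i')^2\ge\|f\|^2>h^2.$$

Also $|z_i-o_i|\le h$ for $i\notin J$. By (5) and (7), the potential falls by at least $h/2$. Step 2) and the rejections thus use at most $16K$ products together.

4. **The accepted points.** They use $K$ products. By orthogonality, $\|w\|^2\le Kh^2$. Once $|w_i|>h$, the component $w_i$ no longer changes. So Step 5) uses at most $K$ products, and $\|w\|_\infty\le2h$. Finally, $w/K$ is the defect of $\bar z$, and $g^Tw=0$. #

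### 3.3 Proof of Theorem 1

We may scale $s$ so that $x^Ts=\|v\|^2=n$. Then $v\ge\sqrt\gamma\,e$. Take $z^0=(v,v)$. On $z^0+\mathcal L$ we have $(\xi-v)^T(\sigma-v)=0$, so the gap is

$$\xi^T\sigma=v^T(\xi+\sigma)-n. \tag{8}$$

1. **Finite termination.** Let $\mathcal Y\subset\mathcal R$ be a known subspace, initially $\{0\}$. Minimize $v^T\xi$ subject to $\xi\ge0$ and $\xi-v\perp\mathcal Y$. This program is feasible and bounded. Duality provides an optimal $\xi$ and a vector $\sigma\in v+\mathcal Y$ with $\sigma\ge0$ and $\xi^T\sigma=0$.

The back solve (4) with $\hat r=\xi+\sigma-2v$ reveals $\Pi_{\mathcal R}(\xi-v)$. If this vector is zero, the computed direction leads to the optimal point $(\xi,\sigma)$. Otherwise it is a nonzero vector of $\mathcal R$ orthogonal to $\mathcal Y$, and we add it to $\mathcal Y$. As $\dim\mathcal R=m$, at most $m+1$ back solves are needed. Exchanging $\mathcal N$ and $\mathcal R$ gives the bound $n-m+1$.

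2. **Small $j$.** The choice $\hat r=-\sqrt{\gamma/n}\,v$ changes each component of $z$ by at most $\sqrt\gamma$. It is therefore feasible, and (8) gives $t\ge\sqrt{\gamma/n}$. Since $(1+\tau)^{-2}\ge1-2\tau$, this settles $j\le300$. By part 1 we may now assume $j>300$ and $n\ge4$.

3. **The target.** Put $K=\lfloor j/37\rfloor\ge8$ and

$$a=\frac K4\sqrt{\frac\gamma n},\qquad \kappa=\frac1{1+a},\qquad h=\frac{\kappa^2\sqrt\gamma\,K}4 .$$

We have $1/(\kappa K)=1/K+\frac14\sqrt{\gamma/n}\le\frac14$, and hence $h\ge\kappa\sqrt\gamma$. Run Algorithm 1 with $o=\kappa(v,v)$, $g=(v,v)$ and

$$\mathcal C=\{\,z\ge0\mid g^Tz=(1+\kappa^2)n\,\}.$$

For a strictly feasible pair (1), every positive vector of complementarity products is attained at a feasible point [18, Part III]. Let $z^\star=(\xi^\star,\sigma^\star)$ be feasible with $\xi_i^\star\sigma_i^\star=\kappa^2v_i^2$. It lies in $\mathcal C$ by (8).

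For $\tau=\xi_i^\star-\kappa v_i$ we have $\xi_i^\star\le\kappa v_i+|\tau|\le v_i(h+|\tau|)/\sqrt\gamma$. Therefore

$$\phi(\tau)\le\frac{2\tau^2}{h+|\tau|}\le\frac{2v_i\tau^2}{\sqrt\gamma\,\xi_i^\star}=\frac{2v_i}{\sqrt\gamma}\,(\xi^\star_i+\sigma^\star_i-2\kappa v_i).$$

The same bound holds for $\tau=\sigma_i^\star-\kappa v_i$. Summation gives

$$\sum_i\phi(z_i^\star-o_i)\le\frac4{\sqrt\gamma}(1-\kappa)^2n=Kh .$$

4. **The step.** Let $\lambda=\kappa^2/2$. Lemma 1 yields a point $\tilde z\in z^0+\mathcal L$ with gap $\kappa^2n$ and $\tilde z\ge-(2h/K)e=-\lambda\sqrt\gamma\,e$. Thus $(1-\lambda)\tilde z+\lambda(v,v)$ is feasible. Its gap, divided by $n$, is

$$\kappa^2\Bigl(1+\frac{1-\kappa^2}2\Bigr)\le\kappa^2(2-\kappa)\le\Bigl(\frac{2\kappa}{1+\kappa}\Bigr)^2=\Bigl(1+\frac a2\Bigr)^{-2}.$$

One more back solve turns the step to this point into a direction. The total is at most $2(18K+1)+1\le j$. Finally, $K\ge j/42$ gives $a/2\ge(j/336)\sqrt{\gamma/n}$. #

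### 3.4 Proof of Theorem 2

A first back solve gives $z^0=(\xi^0,\sigma^0)$. Put $g=(\sigma^0,\xi^0)$ and $\nu=\min_iv_i$. On $z^0+\mathcal L$, the difference of the primal and dual objectives is $\xi^T\sigma=g^Tz-(\xi^0)^T\sigma^0$. The compact set

$$\mathcal C=\{\,z\ge0\mid v^T(\xi+\sigma)\le\omega,\ \ g^Tz=(\xi^0)^T\sigma^0\,\}$$

therefore contains the scaled optimal pair $z^\star$. Moreover $\sum_i\phi(z_i^\star)\le2\|z^\star\|_1\le2\omega/\nu$.

Apply Lemma 1 with $o=0$ and $h=2\omega/(\nu K)$. We obtain a point $\tilde z\in z^0+\mathcal L$ with equal objectives and $\tilde z\ge-\eta e$, where $\eta=4\omega/(\nu K^2)$. A last back solve gives the direction to $\tilde z$. In (3), give this direction the coefficient $t=\nu/(\nu+\eta)$ and all others the coefficient zero. All constraints hold, and $1-t\le\eta/\nu$. The number of back solves is at most $2(18K+1)+2$. #

## 4. A Lower Bound for Randomized Procedures

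We hide a random unitary matrix $U$ in the constraints. Good primal progress will require an approximate solution of $(I-U)w=u$, for a fixed unit vector $u$. Good dual progress will require an approximate fixed vector of $U$ with a large component along $u$. We first show that neither can be found quickly.

### 4.1 Products with a random unitary matrix

Let $U$ be uniformly (Haar) distributed on the $k\times k$ unitary matrices. Fix a unit vector $u\in\mathbb C^k$, and put

$$P=(I+U)/2,\qquad Q=(I-U)/2 .$$

Consider an algorithm that works in rounds. In each round it multiplies some vectors by $U$, or some vectors by $U^*$. Let $\mathcal W$ be the complex span of the vectors submitted to $U$ and of the answers received from $U^*$. This is the space on which $U$ is known.

We use concentration of measure on the unitary group [14, Theorem 5.17]. If $W$ is a Haar unitary matrix of order $k'$, and the real function $F$ is $L$-Lipschitz in the Frobenius norm, then

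$$\Pr\{|F(W)-\mathbb EF(W)|>\tau\}\le2\exp(-c_1k'\tau^2/L^2). \tag{9}$$

**Lemma 2**
*Suppose that the algorithm makes at most $k/C_0$ products in at most $\ell$ rounds, where $1\le\ell\le k/C_0$. Put $\Lambda=C_1\sqrt\ell$, where $C_1\ge2$. With probability at least $9/10$,*

$$|u^*Pw|\le\Lambda\|Qw\|\quad\text{and}\quad|\alpha|\le\Lambda\|Qw-\alpha u\|\qquad\text{for all }w\in\mathcal W,\ \alpha\in\mathbb C. \tag{10}$$

The proof follows the resolvent of the known part of $U$. The isometry in part 1 is a value of the characteristic function of a contraction [20]. The averaging over phases in part 3 is familiar from random scattering theory [17].

**Proof:** By conditioning on its random choices, we may assume that the algorithm is deterministic.

1. **The resolvent.** At any stage let $\mathcal O=\mathcal W^\perp$, $\mathcal I=(U\mathcal W)^\perp$ and $T=U\Pi_{\mathcal W}$. Given the answers so far, the restriction of $U$ to $\mathcal O$ is a uniformly distributed isometry onto $\mathcal I$. This follows by induction from the invariance of Haar measure. Both spaces have dimension at least $k/2$.

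Suppose that $G=(I-T)^{-1}$ exists. This is true initially, with $G=I$. Since $I-T^*T=\Pi_{\mathcal O}$ and $I-TT^*=\Pi_{\mathcal I}$, we have

$$H:=G+G^*-I=G^*\Pi_{\mathcal O}G=G\,\Pi_{\mathcal I}G^*. \tag{11}$$

In particular, $H$ is positive semidefinite.

For $f\in\mathcal I$, the two terms of $Gf=TGf+f$ are orthogonal. Hence $\|Gf\|^2=\|\Pi_{\mathcal W}Gf\|^2+\|f\|^2$. So $V=\Pi_{\mathcal O}G\,\Pi_{\mathcal I}$ maps $\mathcal I$ isometrically onto $\mathcal O$. Given the past, $W=VU\Pi_{\mathcal O}$ is therefore a Haar unitary map of $\mathcal O$, and $U\Pi_{\mathcal O}=V^*W$.

2. **One round.** Consider a round of products with $U$. We may assume that the submitted vectors lie in $\mathcal O$. Let $E$ be the orthogonal projection onto their span. The new value of $T$ is $T+V^*WE$. Suppose that $\|EWE\|<1$. Since $EGV^*=E$, the Woodbury formula shows that the new resolvent exists and equals

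$$G'=G+B_1ZB_2,\qquad Z=WE(I-EWE)^{-1}, \tag{12}$$

where $B_1=GV^*$ and $B_2=\Pi_{\mathcal O}G$. By (11),

$$B_1B_1^*=B_2^*B_2=H. \tag{13}$$

For a round with $U^*$, apply the same argument to $U^*$, $T^*$ and $G^*$. All estimates below are symmetric under taking adjoints, so we treat only the first case.

3. **The increment is centered and small.** Define

$$\chi=\min\{1,\ \max\{0,\ 3-4\|EWE\|\}\}.$$

Put $\tilde Z=\chi Z$, with $\tilde Z=0$ if $\chi=0$. Multiplying $W$ by a complex number $\zeta$ of modulus one changes neither its distribution nor $\chi$. It turns $Z$ into $\sum_{l\ge1}\zeta^l(WE)^l$. Averaging over $\zeta$ gives $\mathbb E\tilde Z=0$.

On the set $\|EWE\|\le3/4$, the matrix $Z$ has norm at most 4 and is 20-Lipschitz in the operator norm. Hence $\tilde Z$ is a 36-Lipschitz function of $W$. Applying (9) to real and imaginary parts gives

$$\mathbb E\,|a_1^*\tilde Za_2|^2\le\frac{C_2}k\|a_1\|^2\|a_2\|^2\qquad\text{for all fixed }a_1,a_2. \tag{14}$$

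The unit sphere of the range of $E$ has a $\frac14$-net with at most $9^{2k/C_0}$ points. The norm $\|EWE\|$ is at most twice the largest value of $\operatorname{Re}a_1^*Wa_2$ over pairs of net points. By (9) and a union bound, for large $C_0$,

$$\Pr\{\chi<1\}=\Pr\{\|EWE\|>1/2\}\le2\exp(-c_2k). \tag{15}$$

4. **A stopped martingale.** Define $\tilde G$ by starting at $I$ and adding $B_1\tilde ZB_2$ in each round. Put $\tilde H=\tilde G+\tilde G^*-I$. We stop this process after the first round at whose end

$$\chi<1,\qquad\text{or}\qquad\operatorname{tr}\tilde H>100k,\qquad\text{or}\qquad|u^*\tilde Hu-1|>1/2. \tag{16}$$

Before that round $\tilde G=G$, so the process is well defined. It is a martingale by part 3. We bound the probabilities of the three events in (16).

By (15), the first has probability at most $(2k/C_0)\exp(-c_2k)\le2/(c_2C_0)$.

Each new value of $\tilde G$ is $G$ or a convex combination of $G$ and $G'$. By (11), $\operatorname{tr}\tilde H$ is thus a nonnegative martingale, with initial value $k$. The second event has probability at most $1/100$.

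Let $\Delta$ be an increment of $\tilde G$. By (13) and (14), conditionally on the past,

$$\mathbb E|u^*\Delta u|^2\le\frac{C_2}k(u^*Hu)^2\le\frac{3C_2}k,$$

$$\mathbb E\|\Delta u\|^2,\ \ \mathbb E\|\Delta^*u\|^2\ \le\ \frac{C_2}k\,(\operatorname{tr}H)(u^*Hu)\le150\,C_2 .$$

Martingale increments are orthogonal. By Chebyshev's inequality, the third event has probability at most $48C_2\ell/k\le48C_2/C_0$. The final values of $\|\tilde Gu\|^2$ and $\|\tilde G^*u\|^2$ have expectation at most $1+150C_2\ell$.

Take $C_0$ and $C_3$ large. With probability at least $9/10$, the process is never stopped and the final resolvent satisfies

$$\|Gu\|\le C_3\sqrt\ell,\qquad\|G^*u\|\le C_3\sqrt\ell,\qquad u^*Hu\ge1/2 . \tag{17}$$

5. **The two inequalities.** Let $w\in\mathcal W$. Then $(I-T)w=2Qw$, so $w=2GQw$. Since $Pw=w-Qw$,

$$|u^*Pw|\le(2\|G^*u\|+1)\,\|Qw\|.$$

By (11), $HQw=\frac12G^*\Pi_{\mathcal O}w=0$. Therefore

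$$|\alpha|\,u^*Hu=|u^*H(Qw-\alpha u)|\le(\|Gu\|+\|G^*u\|+1)\,\|Qw-\alpha u\| .$$

Together with (17), this proves (10). #

### 4.2 The hard programs

We take $C_0$ to be an integer and put

$$k=C_0(2j+3),\qquad d=2k,\qquad \Lambda=C_1\sqrt{2R+2},\qquad M=2\Lambda^2d .$$

Then $M=O(Rj)$. If $c_0$ is small, then $2d+1\le\min\{m,n-m\}$. Define

$$N_2=\bigl\lfloor\min\{n/2,\ \sqrt{Mn}\}\bigr\rfloor,\qquad N_1=n-N_2,\qquad \beta=\frac{N_2}{2\Lambda\sqrt d}.$$

Both $N_1$ and $N_2$ are at least $2d+1$. So $n_1=N_1-2d$ and $n_2=N_2-2d$ are positive.

Identify $\mathbb C^k$ with $\mathbb R^d$. Then $U$ is a real orthogonal matrix, $U^*$ becomes $U^T$, and $P^TP+Q^TQ=I$. The primal variable has six blocks

$$x^1,x^2,x^3,x^4\in\mathbb R^d,\qquad x^5\in\mathbb R^{n_1},\qquad x^6\in\mathbb R^{n_2}.$$

Write $\theta=e^Tx^5/n_1$. The system $Ax=b$ begins with the $2d+1$ equations

$$x^3+x^4-2\theta e=0, \tag{18}$$

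$$Q^T(x^1-x^2)+P^T(x^3-x^4)-2\beta\theta\,P^Tu=-2\beta\,P^Tu, \tag{19}$$

$$e^Tx^1+e^Tx^2+e^Tx^6=N_2 . \tag{20}$$

There are $n-4d-2$ equations of the form $x^5_i-x^5_{i+1}=0$ or $x^6_i-x^6_{i+1}=0$. We append the first $m-2d-1$ of them. The cost vector is $c=e$.

The columns of the first four blocks show that the rows of (18)–(20) are independent, because $Pw=Qw=0$ forces $w=0$. The appended rows vanish on these columns and are independent of each other. So $A$ has rank $m$. The point $(e,0,e)$ is feasible and lies on the central path, with gap $n$.

### 4.3 Proof of Theorem 3

1. **Simulation.** The matrix $AA^T$ is the sum of the contributions of the six column blocks. Blocks 1 and 2 add $2Q^TQ$ to the diagonal block of (19), and blocks 3 and 4 add $2P^TP$. The sum is $2I$. Their contributions to the products of (19) with (18) and (20) cancel in pairs. Consequently $AA^T$ and $b$ depend on $U$ only through $P^Tu$. One product with $U^T$ provides all the data given to the procedure.

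A product with $A$ needs one product with $U^T$. A product with $A^T$ needs one product with $U$. At $x=s=e$, the solution of (2) is

$$\Delta y=(AA^T)^{-1}\bigl(p+A(q-r)\bigr),\qquad\Delta s=q-A^T\Delta y,\qquad\Delta x=r-\Delta s .$$

So each round of the procedure is simulated by one round with $U^T$ and one with $U$.

From now on $x^1,\dots,x^6$ and $\theta$ refer to the output $x^+$. Let $w$ and $\pi$ be the components of $y^+$ that belong to (19) and (20). Put

$$f=x^3-x^4+2\beta(1-\theta)u,\qquad w'=x^1-x^2+f .$$

In a last round we multiply $w$ and $w'$ by $U$, so that both lie in $\mathcal W$. Altogether we have used at most $2j+3$ products in $2R+2$ rounds. By Lemma 2, (10) holds with probability at least $9/10$. Assume that it holds, and that the output is feasible.

2. **The primal objective.** By (18) and (20), $c^Tx^+=N_2+N_1\theta$. Equation (19) says that $Q^T(x^1-x^2)+P^Tf=0$. This is equivalent to $Uw'=x^1-x^2-f$, that is, to $Qw'=f$.

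By (18) and nonnegativity, $\|x^3-x^4\|_\infty\le2\theta$. The second inequality in (10) gives

$$2\beta\,|1-\theta|\le\Lambda\,\|x^3-x^4\|\le2\Lambda\sqrt d\,\theta .$$

Hence

$$\theta\ge\frac\beta{\beta+\Lambda\sqrt d}=\frac{N_2}{N_2+M}. \tag{21}$$

3. **The dual objective.** The dual constraints of the first two blocks are $\pm Qw+\pi e\le e$. Thus $\|Qw\|\le\sqrt d\,(1-\pi)$. The first inequality in (10) gives

$$b^Ty^+=N_2\pi-2\beta\,u^TPw\le N_2\pi+2\beta\Lambda\sqrt d\,(1-\pi)=N_2 . \tag{22}$$

4. **The gap.** By (21) and (22), the ratio of the new gap to the old one is at least

$$\frac{N_1}n\cdot\frac1{1+M/N_2}.$$

Let $\tau=\sqrt{M/n}$. If $\tau\le1/2$, then $\tau n/2\le N_2\le\tau n$. The ratio is then at least $(1-\tau)/(1+2\tau)\ge(1+2\tau)^{-2}$. If $\tau>1/2$, then $n/3\le N_2\le n/2$. The ratio is then at least $1/(2+6\tau^2)\ge(1+3\tau)^{-2}$. Since $M=O(Rj)$, the theorem follows. #

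### 4.4 Concluding remarks

The results make the comparison with GMRES in [8] quantitative. From a well-centered point, a value of $t$ near 1 is attainable with $j\ll n$ directions. When $m$ and $n-m$ are both at least of order $\sqrt n$, the threshold for a constant step is $j\approx\sqrt n$. No black-box choice of residuals lowers this threshold in the worst case.

Corollary 1 also shows what new factorizations provide. With them, $O(\sqrt n\log(1/\varepsilon))$ solves suffice [18], and $n$ can be replaced by the rank up to logarithmic factors [12]. With a single factorization the dependence on the accuracy is $\varepsilon^{-1/2}$, and a small rank helps only through finite termination. By Theorem 3, halving the gap in a bounded number of parallel rounds takes $\Omega(\min\{m,n-m\})$ operations.

The results have three limits. Theorem 3 says nothing about methods that factor again. We have shown that it is sharp only for $R=j$. Finally, Theorems 1 and 2 do not count the work in Step 1) of Algorithm 1, which is a convex piecewise quadratic program with $2n$ variables and $O(j)$ equations. We make no claim about running time.
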